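\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\db}{\mathcal{D}}
\newcommand{\ins}{\mathcal{I}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\Sk}{\mathbf{Sk}}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\fr}{\mathit{fr}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\goal}{\pr{goal}}
\newcommand{\bts}{\mathbf{bts}}
\newcommand{\ubts}{\mathbf{ubts}}
\newcommand{\gbts}{\mathbf{gbts}}
\newcommand{\wgbts}{\mathbf{wgbts}}
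\newcommand{\EXP}{\textup{\textsc{ExpTime}}}
\newcommand{\runin}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Existential Rule Sets with Uniformly Treelike Universal Models Capture Homomorphism-Closed 2ExpTime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniformly Treelike Universal Models and 2ExpTime}
\institute{}
\maketitle

\begin{abstract}
This paper compares two sources of decidability for existential rules: treelike derivations, as produced by (weakly) greedy bounded-treewidth sets, and treelike models. We consider Boolean queries expressed by constant-free rules with auxiliary predicates. A rule set is \emph{uniformly bts} ($\ubts$) if every database has a universal model whose nulls have treewidth bounded independently of the database. We prove that $\ubts$ sets express exactly the homomorphism-closed queries in 2\EXP, and that the bound~$3$ suffices. The same queries arise from countermodels of polynomial treewidth and from derivations of exponential treewidth. This gap of one exponential between models and derivations recurs at every elementary level. It follows that some $\ubts$ query is expressed by no (weakly) greedy rule set.
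\end{abstract}

\section{Introduction}

Existential rules extend Datalog with existential quantifiers in rule heads. A set $\rs$ of such rules and a Boolean conjunctive query (BCQ) $q$ together form a database query, which selects the databases $\db$ with $(\db,\rs)\models q$. Entailment is undecidable in general, and treewidth restores decidability in two ways. The \emph{model-theoretic} way is to ask that every database have a universal model of finite treewidth. This defines the bounded-treewidth sets ($\bts$), in the form used in~\cite{FLOR25,OT26}; the idea goes back to~\cite{BLMS11,CGK13}. The \emph{proof-theoretic} way is to ask that derivations build a tree decomposition as they proceed. This defines the greedy bounded-treewidth sets ($\gbts$)~\cite{BMRT11,RTBM14}. Lyon and Rudolph~\cite{LR23} introduced the weak variant $\wgbts$ and characterized both greedy classes by derivation graphs, with the broader aim of explaining decidability through the shape of proofs.

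How much of the model-theoretic criterion can be explained in this way? If the treewidth may grow arbitrarily with the database, the answer is known. Every decidable homomorphism-closed query is expressed by a $\bts$ set~\cite{BCKRT21}, whereas $\gbts$ has \EXP{} data complexity~\cite{BMRT11}. That separation says little about trees, since it rests on the fact that a finite model of any size has finite treewidth. The informative comparison is with rule sets whose models are as narrow as those built by greedy derivations: once the database constants are removed, the treewidth is bounded by a constant. We call such rule sets \emph{uniformly bts} ($\ubts$). One might expect a normalization theorem that makes every $\ubts$ set greedy, perhaps with the help of auxiliary predicates.

We show that there is no such theorem, and we determine what holds in its place. All results concern Boolean queries expressed by constant-free rules with auxiliary predicates. Our contributions are the following:
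\begin{enumerate}
\item We prove that $\ubts$ sets express exactly the homomorphism-closed queries in 2\EXP, without any order on the data. Each such query is expressed by a $\gbts$ set plus \emph{one} further rule, in such a way that every database has a universal model whose nulls have treewidth at most~$3$ (Theorem~\ref{thm:main}).
\item We characterize these queries proof-theoretically: they are the queries expressible with derivations of exponential treewidth. More generally, for each $j\geq 0$, models of $j$-fold exponential treewidth have the same expressive power as derivations of $(j{+}1)$-fold exponential treewidth (Theorem~\ref{thm:levels}).
\item We obtain a $\ubts$ query for which \emph{every} rule set expressing it needs derivations of exponential treewidth, on databases of infinitely many sizes (Corollary~\ref{cor:sep}). We also obtain a decidable subclass of $\ubts$ with the full expressive power of $\ubts$ (Corollary~\ref{cor:syntax}).
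\end{enumerate}

The new ingredient is a join between exponentially many nulls that derivations use but a universal model can omit. It exploits a textbook fact from communication complexity: the pairs of distinct $N$-bit strings are covered by $2N$ rectangles~\cite{KN97}. The other ingredients adapt known techniques. Weakly guarded rules simulate alternating polynomial space~\cite{CGK13} and capture \EXP{} on ordered databases with input negation~\cite{GRS14}. Order and negation can be guessed when the query is homomorphism-closed~\cite{BCKRT21,RT15}. Our upper bounds apply two-way tree automata~\cite{Var98} in the manner familiar from guarded logics~\cite{BBV16}. The closest earlier comparison of models and derivations is due to Baget, Mugnier, and Rudolph~\cite{BMR23}. They give a knowledge base that has a universal model of finite treewidth but no core chase of bounded treewidth. Their example concerns one rule set, whereas our lower bound holds for all rule sets expressing the query.

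Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:width} introduces the width measures and gives upper bounds. Section~\ref{sec:absorption} presents the main construction on ordered databases. Section~\ref{sec:char} removes the order and derives the characterizations, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelims}

\runin{Syntax.} Terms are constants, nulls, or variables, with countably many of each kind. An \emph{instance} is a set of atoms over constants and nulls, and a \emph{database} is a finite set of atoms over constants. Homomorphisms between sets of atoms fix all constants. A \emph{rule} $\rho$ has the form $\varphi(\vec x,\vec y)\to\exists\vec z.\,\psi(\vec y,\vec z)$, where $\body(\rho)=\varphi$ and $\head(\rho)=\psi$ are conjunctions of atoms. Its \emph{frontier} $\fr(\rho)=\vec y$ consists of the variables they share. It is a \emph{Datalog} rule if $\vec z$ is empty. Throughout, rule sets are finite, rules and BCQs contain no constants, and bodies, heads, and BCQs are non-empty.

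\runin{Models.} A \emph{model} of $(\db,\rs)$ is an instance that contains $\db$ and satisfies $\rs$. We only consider models whose constants all occur in $\db$; other constants can be renamed to nulls. We write $(\db,\rs)\models q$ if every model satisfies $q$, and we call a model that does not satisfy $q$ a \emph{countermodel}. A model is \emph{universal} if it maps homomorphically into every model.

\runin{Derivations and the chase.} To apply $\rho$ to $\ins$, take a homomorphism $h$ from $\body(\rho)$ to $\ins$, extend it to $\overline h$ by sending the existential variables to distinct fresh nulls, and add $\overline h(\head(\rho))$. A \emph{derivation} from $\db$ is a finite sequence of applications $(\rho_i,h_i)$ that starts at $\db$. Its result is \emph{derivable} from $\db$. We have $(\db,\rs)\models q$ iff some derivable instance satisfies $q$.

The \emph{Skolem chase} $\Sk(\db,\rs)$ is the closure of $\db$ under all applications, where the null for an existential variable $z$ is named by $\rho$, $z$, and the restriction of $h$ to $\fr(\rho)$. It is a universal model~\cite{Mar09}. Hence \emph{every model contained in $\Sk(\db,\rs)$ is universal}.

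\runin{Greediness.} A derivation is \emph{greedy} if, for each $i$, the nulls in $h_i(\fr(\rho_i))$, if there are any, all occur in $\overline h_k(\head(\rho_k))$ for a single $k<i$. A rule set is $\gbts$ if all derivations from databases are greedy. It is $\wgbts$ if every instance derivable from a database has a greedy derivation from that database~\cite{LR23}.

The \emph{affected} argument positions form the least set containing each head position that holds an existential or an affected variable, where a body variable is affected if it occurs in the body at affected positions only. A rule set is \emph{weakly frontier-guarded} if each rule has a body atom containing all its affected frontier variables. Such sets are $\gbts$~\cite{RTBM14}.

\runin{Width.} A tree decomposition of a graph is a tree of vertex sets, called \emph{bags}, such that each edge lies within a bag and the bags containing any given vertex form a non-empty subtree. The \emph{treewidth} is the least $k$ for which bags of size at most $k+1$ suffice. The \emph{null graph} of $\ins$ has the nulls of $\ins$ as vertices, two being adjacent if they occur in a common atom. The \emph{width} of $\ins$ is the treewidth of its null graph, or $0$ if there are no nulls. If $\ins$ has $n$ constants and width $k$, then its treewidth in the usual sense lies between $k$ and $n+k$.

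\runin{Queries.} Fix a finite input signature $\Sigma$ of predicates of positive arity. A \emph{query} $\Q$ is a set of non-empty $\Sigma$-databases. It is \emph{homomorphism-closed} if $\db\in\Q$ and $f(\db)\subseteq\db'$ imply $\db'\in\Q$, for every $\Sigma$-database $\db'$ and every map $f$ on constants. A pair $(\rs,q)$, which may use further predicates, \emph{expresses} the query $\{\db \text{ over }\Sigma : (\db,\rs)\models q\}$. We then also say that $\rs$ expresses it. Every such query is homomorphism-closed~\cite{RT15}.

Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. A function is \emph{$j$-exponential} if it is bounded by $\exp_j(\pi(n))$ for a polynomial $\pi$, and $j$\EXP{} is deterministic $j$-exponential time.

\section{Width of Models and Derivations}\label{sec:width}

We now put treelike models and treelike derivations on a common scale.

\begin{definition}[Model, Countermodel, and Derivation Width]
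Let $f:\mathbb N\to\mathbb N$ be non-decreasing, and let $n$ denote the number of constants of $\db$.
\begin{enumerate}
\item $\rs$ has \emph{model width} $f$ if, for every database $\db$ over any signature, $(\db,\rs)$ has a universal model of width at most $f(n)$. We call $\rs$ \emph{uniformly bts} ($\ubts$) if it has constant model width.
\item $(\rs,q)$ has \emph{countermodel width} $f$ if every $\Sigma$-database $\db$ with $(\db,\rs)\not\models q$ has a countermodel of width at most $f(n)$.
\item $(\rs,q)$ has \emph{derivation width} $f$ if, for every $\Sigma$-database $\db$ with $(\db,\rs)\models q$, some instance of width at most $f(n)$ is derivable from $\db$ and satisfies $q$.
\end{enumerate}
\end{definition}

Like membership in $\bts$ or $\gbts$, model width refers to all databases, including those with arbitrary facts over the auxiliary predicates. It implies the same countermodel width, which is a quantitative form of the criterion of Feller et al.~\cite{FLOR25}. Derivation width carries the idea behind $\wgbts$ further: one narrow derivation of $q$ is enough, and it need not be greedy.

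\begin{proposition}\label{prop:greedy}
Let $\rs$ be $\wgbts$, with at most $c$ variables in each head. Every instance derivable from a database has width at most $c$. Hence $(\rs,q)$ has derivation width $c$ for every $q$, and $\gbts\subseteq\wgbts\subseteq\ubts\subseteq\bts$.\footnote{The first inclusion is stated to be strict in~\cite{LR23}, which we do not use. The witness $\rs_2$ given there derives arbitrarily large complete bipartite graphs of nulls from a fixed database, so by this proposition a different witness is needed.}
\end{proposition}

Narrow derivations and narrow countermodels can both be found by tree automata. The second search costs one more exponential, because satisfying a rule involves a quantifier alternation. In the next two lemmas, $\Sigma$, $\rs$, and $q$ are fixed. The input is a $\Sigma$-database $\db$ with $n$ constants and a number $k$.

\begin{lemma}[Derivation Search]\label{lem:derivation}
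Some algorithm running in time $2^{\poly(n+k)}$ accepts whenever an instance of width at most $k$ that satisfies $q$ is derivable from $\db$, and accepts only if $(\db,\rs)\models q$.
\end{lemma}

\begin{lemma}[Countermodel Search]\label{lem:countermodel}
Some algorithm running in time $2^{2^{\poly(n+k)}}$ accepts whenever there is a countermodel of width at most $k$, and accepts only if $(\db,\rs)\not\models q$.
\end{lemma}

The next section shows that the second exponential is unavoidable, even for universal models of width $2$.

\section{Absorption}\label{sec:absorption}

We simulate an alternating machine with an exponentially long tape. Each configuration is a null, with its own tree of nulls for the tape cells. The difficulty is to copy the tape to the next configuration. Linking corresponding cells would create exponentially many disjoint paths through the whole computation, and hence large width. We therefore arrange that every link is \emph{absorbed} by one that passes through constants.

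\runin{Machines.} A \emph{queue machine} $M$ has finitely many states, each existential or universal, an initial state $\sigma_0$, and transitions $\theta=(\sigma,a,\sigma',b)$ with $a,b\in\{0,1\}$. A configuration consists of a state and a binary word, and $\theta$ leads from $(\sigma,a\tau)$ to $(\sigma',\tau b)$. Acceptance is defined inductively. An existential configuration is accepting if some successor is, and a universal one is accepting if all its successors are.

Three predicates $\pr{first},\pr{next},\pr{last}$ \emph{describe a path of size $N$} if there are distinct tuples $\vec t_0,\ldots,\vec t_{N-1}$ such that the atoms over these predicates are exactly $\pr{first}(\vec t_0)$, $\pr{last}(\vec t_{N-1})$, and all $\pr{next}(\vec t_i,\vec t_{i+1})$. We then identify $\vec t_i$ with the \emph{position}~$i$.

The rule set $\rs_M$ below is designed for the following databases. Let $N\geq2$, and let $\omega=\omega_0\omega_1\cdots$ be a binary word with $|\omega|\leq 2^{N-1}$. A database is \emph{$(\omega,N)$-proper} if its atoms over the predicates of $\rs_M$ are exactly these:
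\begin{itemize}
\item $\pr{val}_0(e_0)$ and $\pr{val}_1(e_1)$, for constants $e_0\neq e_1$ that stand for the tape symbols;
\item a path of size $|\omega|+1$ described by $\pr{first}_0,\pr{next}_0,\pr{last}_0$, together with $\pr{inp}(i,e_{\omega_i})$ for $i<|\omega|$;
\item a path of size $N$ described by $\pr{first},\pr{next},\pr{last}$.
\end{itemize}
The two triples of path predicates may coincide. In the rules, $\vec x,\vec y$ and their primed versions are tuples of the appropriate length, and $a,b,c$ range over $\{0,1\}$.

\runin{Control.} Let $\mathit{New}(w,w',e)$ abbreviate $\pr{conf}(w')\land\pr{step}(w,w')\land\pr{back}(w',e)$, and let $\mathit{Read}_{\sigma,a}(w)$ abbreviate $\pr{state}_\sigma(w)\land\pr{front}(w,e)\land\pr{val}_a(e)$. The following rules push $\omega$ into the queue and then run $M$:
\begin{align*}
&\pr{first}_0(\vec x)\to\exists w.\,\pr{conf}(w)\land\pr{init}(w)\land\pr{load}(w,\vec x)\tag{C1}\\
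&\pr{load}(w,\vec x)\land\pr{inp}(\vec x,e)\land\pr{next}_0(\vec x,\vec y)\to\exists w'.\,\mathit{New}(w,w',e)\land\pr{load}(w',\vec y)\tag{C2}\\
&\pr{load}(w,\vec x)\land\pr{last}_0(\vec x)\to\pr{start}(w)\land\pr{state}_{\sigma_0}(w)\tag{C3}\\
&\mathit{Read}_{\sigma,a}(w)\land\pr{val}_b(e')\\*
&\qquad\to\exists w'.\,\mathit{New}(w,w',e')\land\pr{state}_{\sigma'}(w')\land\pr{move}_\theta(w,w')\tag{C4}\\
&\pr{move}_\theta(w,w')\land\pr{acc}(w')\to\pr{ok}_\theta(w)\tag{C5}\\
&\mathit{Read}_{\sigma,a}(w)\land\textstyle\bigwedge_{\theta\in\Theta}\pr{ok}_\theta(w)\to\pr{acc}(w)\tag{C6}\\
&\pr{start}(w)\land\pr{acc}(w)\to\goal\tag{C7}
\end{align*}
Rules (C4) and (C5) are present for each transition $\theta=(\sigma,a,\sigma',b)$. In (C6), $\Theta$ is the set of all transitions from $(\sigma,a)$ if $\sigma$ is universal. If $\sigma$ is existential, $\Theta$ ranges over the singleton subsets of that set.

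\runin{Addresses.} Each configuration owns a binary tree whose leaves are its cells. A cell stores its address in $\pr{bit}_0,\pr{bit}_1$ and its address plus one in $\pr{inc}_0,\pr{inc}_1$:
\begin{align*}
&\pr{conf}(w)\land\pr{first}(\vec x)\to\exists u.\,\pr{own}(w,u)\land\pr{at}(u,\vec x)\land\pr{zero}(u)\tag{A1}\\
&\pr{own}(w,u)\land\pr{at}(u,\vec x)\land\pr{next}(\vec x,\vec y)\\*
&\qquad\to\exists v.\,\pr{own}(w,v)\land\pr{sub}_b(u,v)\land\pr{at}(v,\vec y)\land\pr{bit}_b(v,\vec x)\tag{A2}\\
&\pr{sub}_c(u,v)\land\pr{bit}_b(u,\vec x)\to\pr{bit}_b(v,\vec x),\quad \pr{sub}_0(u,v)\land\pr{zero}(u)\to\pr{zero}(v)\tag{A3}\\
&\pr{own}(w,u)\land\pr{first}(\vec x)\to\pr{carry}_1(u,\vec x)\tag{A4}\\
&\pr{carry}_c(u,\vec x)\land\pr{bit}_b(u,\vec x)\land\pr{next}(\vec x,\vec y)\to\pr{inc}_{b\oplus c}(u,\vec x)\land\pr{carry}_{b\cdot c}(u,\vec y)\tag{A5}\\
&\pr{own}(w,u)\land\pr{carry}_c(u,\vec x)\land\pr{last}(\vec x)\to\pr{cell}(w,u)\land\pr{cell}_c(w,u)\tag{A6}\\
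&\pr{first}(\vec x)\land\pr{first}(\vec y)\to\pr{same}(\vec x,\vec y),\\*
&\pr{same}(\vec x,\vec y)\land\pr{next}(\vec x,\vec x')\land\pr{next}(\vec y,\vec y')\to\pr{same}(\vec x',\vec y')\tag{A7}\\
&\pr{same}(\vec x,\vec y)\land r(u,\vec x)\to r(u,\vec y)\qquad\text{for } r\in\{\pr{bit}_0,\pr{bit}_1,\pr{inc}_0,\pr{inc}_1\}\tag{A8}
\end{align*}
Rules (A7) and (A8) do not alter any address on a proper database. On other databases they ensure that any two generated cells can be compared. Three more rules handle the initial tape and the two ends of the queue:
\begin{align*}
&\pr{init}(w)\land\pr{cell}(w,u)\land\pr{val}_0(e)\to\pr{sym}(u,e)\tag{T1}\\
&\pr{back}(w,e)\land\pr{cell}_1(w,u)\to\pr{sym}(u,e)\tag{T2}\\
&\pr{cell}(w,u)\land\pr{zero}(u)\land\pr{sym}(u,e)\to\pr{front}(w,e)\tag{T3}
\end{align*}

\runin{The join.} Cells communicate through \emph{ports} $o,o'$. Each port carries a \emph{key} $\vec z$, a tuple twice as long as an argument tuple of $\pr{first}$. We abbreviate
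\begin{align*}
\mathit{Key}(o,\vec z)&:=\textstyle\bigwedge_i\pr{key}_i(o,z_i),\\
\mathit{Pair}&:=\pr{step}(w,w')\land\pr{cell}(w,u)\land\pr{cell}_0(w',v),\\
\mathit{Link}&:=\pr{out}(u,o,e)\land\pr{in}(v,o',e)\land\mathit{Key}(o,\vec z)\land\mathit{Key}(o',\vec z).
\end{align*}
The join consists of four rules:
\begin{align*}
&\mathit{Pair}\land\pr{sym}(u,e)\to\exists o\,o'\vec z.\,\mathit{Link}\tag{J1}\\
&\pr{in}(v,o',e)\land\pr{first}(\vec x)\to\pr{scan}(o',\vec x)\tag{J2}\\
&\mathit{Pair}\land\mathit{Link}\land\pr{scan}(o',\vec x)\land\pr{bit}_b(u,\vec x)\land\pr{inc}_b(v,\vec x)\land\pr{next}(\vec x,\vec y)\\*
&\qquad\to\pr{scan}(o',\vec y)\tag{J3}\\
&\pr{in}(v,o',e)\land\pr{scan}(o',\vec x)\land\pr{last}(\vec x)\to\pr{sym}(v,e)\tag{J4}
\end{align*}
Rule (J1) links each cell $u$ to each cell $v$ of the next configuration, except its last one. The link consists of two \emph{private} ports that share a fresh key. The other rules compare the addresses bit by bit, and copy the symbol if the address of $u$ is that of $v$ plus one. The private links form a subdivided complete bipartite graph with exponentially many vertices on each side. Our last rules create \emph{public} ports, whose keys consist of constants. Write $\pr{end}_0$ for $\pr{first}$ and $\pr{end}_1$ for $\pr{last}$.
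\begin{align*}
&\pr{sym}(u,e)\land\pr{bit}_b(u,\vec x)\land\pr{end}_b(\vec y)\to\exists o.\,\pr{out}(u,o,e)\land\mathit{Key}(o,\vec x\vec y)\tag{P1}\\
&\pr{sym}(u,e)\land\pr{inc}_{1-b}(v,\vec x)\land\pr{end}_b(\vec y)\to\exists o'.\,\pr{in}(v,o',e)\land\mathit{Key}(o',\vec x\vec y)\tag{P2}\\
&\pr{sym}(u,e)\land\pr{last}(\vec y)\to\exists o.\,\pr{out}(u,o,e)\land\pr{in}(u,o,e)\land\mathit{Key}(o,\vec y\vec y)\tag{P3}
\end{align*}
This completes the definition of $\rs_M$.

As an example, let $N=3$, so that addresses have two bits, written with the least significant bit first. Let $u$ have address $01$. If the incremented address of $v$ is $10$, then the two strings differ at position $0$, and (P1) and (P2) give $u$ and $v$ public ports with the common key $(0,0)$. These ports satisfy (J1). They cause no false copying, since \emph{all} pairs linked by this key differ at position $0$. If the incremented address of $v$ is $01$, then the private link copies the symbol. After that, (P3) links $u$ and $v$ by the key $(2,2)$. In both cases the private link has become redundant. In the second case, however, its replacement appears only after it has been used.

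\begin{lemma}[Simulation]\label{lem:simulation}
Let $\db$ be $(\omega,N)$-proper and let $\ell=2^{N-1}$. Then $(\db,\rs_M)\models\goal$ iff $(\sigma_0,0^{\ell-|\omega|}\omega)$ is accepting. Moreover, $\Sk(\db,\rs_M)$ has width $2^{O(N)}$.
\end{lemma}

\begin{lemma}[Absorption]\label{lem:absorption}
For every database $\db$, proper or not, $\Sk(\db,\rs_M)$ contains a model of $(\db,\rs_M)$ of width at most $2$. Moreover, $\rs_M$ without \textup{(J1)} is weakly frontier-guarded.
\end{lemma}

Tuples of constants provide paths of polynomial size, which is all we need for $\ubts$. For the higher levels we lengthen the path. This uses the familiar construction of an order on the leaves of a binary tree, with a termination safeguard in the style of~\cite{BCKRT21,KMR19}.

\begin{lemma}[Long Paths]\label{lem:paths}
Given predicates $\pr{first},\pr{next},\pr{last}$, there is a rule set $\cE$, all of whose head predicates are new, with the following properties:
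\begin{enumerate}
\item For every database $\db$ with $n$ constants, $\Sk(\db,\cE)$ contains a finite model of $(\db,\cE)$ with $2^{\poly(n)}$ terms.
\item If the given predicates describe a path of size $N$ in $\db$ and no head predicate of $\cE$ occurs in $\db$, then $\Sk(\db,\cE)$ has $2^N-1$ nulls, and three predicates $\pr{first}',\pr{next}',\pr{last}'$ describe a path of size $2^{N-1}$ in it.
\end{enumerate}
\end{lemma}

Let $\vec c=c_1,\ldots,c_m$ be distinct constants with $m\geq2$, and let $\cB$ be a possibly empty $\Sigma$-database over them. The \emph{ordered database} $\ord(\cB,\vec c)$ contains $\pr{min}(c_1)$, $\pr{max}(c_m)$, and all $\pr{succ}(c_i,c_{i+1})$. In addition, for each $p\in\Sigma$ and each tuple $\vec a$ over $\vec c$, it contains $p_1(\vec a)$ if $p(\vec a)\in\cB$ and $p_0(\vec a)$ otherwise. The three lemmas combine as follows.

\begin{proposition}\label{prop:ordered}
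Let $j\geq0$, and let $\cL$ be a set of ordered databases that is closed under renaming of constants and lies in $(j{+}2)\EXP$. There is a rule set $\rs$ such that:
\begin{enumerate}
\item for every ordered database $\cO$, we have $(\cO,\rs)\models\goal$ iff $\cO\in\cL$;
\item for ordered $\cO$, the width of $\Sk(\cO,\rs)$ is $(j{+}1)$-exponential in the number of constants;
\item $\rs$ has $j$-exponential model width.
\end{enumerate}
If $j=0$, then $\rs$ has model width $2$ and becomes weakly frontier-guarded when one rule is deleted.
\end{proposition}

\section{Characterizations}\label{sec:char}

It remains to do without the order and the negative facts. Following the approach of~\cite{BCKRT21,RT15}, we branch over all ways of answering the questions ``is $a\leq b$?'' and ``does $p(\vec a)$ hold?'', and we require every branch to accept. Truthful answers ensure soundness. Untruthful answers are either visibly inconsistent or describe a database into which the input maps homomorphically. We must do this without losing control of the width on any database.

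\begin{lemma}[Order Elimination]\label{lem:order}
Let $\Q$ be homomorphism-closed, and let $\rs$ be such that $(\ord(\cB,\vec c),\rs)\models\goal$ iff $\cB\in\Q$, for all $\cB$ and $\vec c$. There is a rule set $\widehat\rs$ such that $(\widehat\rs,\goal)$ expresses $\Q$ and:
\begin{enumerate}
\item if $\rs$ has model width $f$, then $\widehat\rs$ has model width $f+1$;
\item if $g$ is non-decreasing and $\Sk(\cO,\rs)$ has width at most $g(m)$ for all ordered $\cO$ with $m$ constants, then $(\widehat\rs,\goal)$ has derivation width $g+1$;
\item if $\rs$ becomes weakly frontier-guarded when one rule is deleted, so does $\widehat\rs$.
\end{enumerate}
\end{lemma}

Together with the upper bounds of Section~\ref{sec:width}, this gives our main result.

\begin{theorem}\label{thm:main}
For a query $\Q$, the following are equivalent:
\begin{enumerate}
\item $\Q$ is homomorphism-closed and lies in $2\EXP$;
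\item $\Q$ is expressed by a rule set of model width $3$ that becomes weakly frontier-guarded, and hence $\gbts$, when one rule is deleted;
\item $\Q$ is expressed by a $\ubts$ rule set;
\item $\Q$ is expressed by a pair $(\rs,q)$ of polynomial countermodel width;
\item $\Q$ is expressed by a pair $(\rs,q)$ of $1$-exponential derivation width.
\end{enumerate}
\end{theorem}

Read from (5) to (2), the theorem is a compression result. If a query has derivations of exponential width, then after a change of rules it has universal models of width $3$ on all databases. The same exchange rate applies at every elementary level.

\begin{theorem}\label{thm:levels}
For $j\geq0$ and a query $\Q$, the following are equivalent:
\begin{enumerate}
\item $\Q$ is homomorphism-closed and lies in $(j{+}2)\EXP$;
\item $\Q$ is expressed by a rule set of $j$-exponential model width;
\item $\Q$ is expressed by a pair $(\rs,q)$ of $j$-exponential countermodel width;
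\item $\Q$ is expressed by a pair $(\rs,q)$ of $(j{+}1)$-exponential derivation width.
\end{enumerate}
\end{theorem}

By the time hierarchy theorem, the gap between models and derivations needs no complexity-theoretic assumption. In particular, it cannot be closed by permuting rule applications, adding derived rules, or introducing auxiliary predicates.

\begin{corollary}\label{cor:sep}
Over a suitable input signature, some rule set of model width $2$ expresses a $2\EXP$-complete query $\Q$ with the following property. For every $(\rs',q')$ expressing $\Q$, there is an $\varepsilon>0$ such that, for infinitely many $n$, there is a $\db\in\Q$ with $n$ constants from which every $\rs'$-derivable instance satisfying $q'$ has width above $2^{\varepsilon n}$. Hence no $\wgbts$ rule set expresses $\Q$.
\end{corollary}

Finally, no decidable subclass of $\bts$ has the expressive power of $\bts$, by the diagonalization argument of~\cite{BCKRT21}. The uniform class behaves differently.

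\begin{corollary}\label{cor:syntax}
For each input signature, there is a decidable class of rule sets of model width $3$ that expresses exactly the queries expressed by $\ubts$ rule sets.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We determined the expressive power of constant-free rule sets whose universal models are uniformly treelike: they express the homomorphism-closed Boolean queries in 2\EXP. These queries have a proof-theoretic characterization, but it requires derivations of exponential width. Greediness thus restricts what can be expressed, even among rule sets whose models are equally narrow. A single non-greedy rule accounts for the whole difference.

Several questions remain. We do not know whether the bound $3$ in Theorem~\ref{thm:main} can be lowered to $1$, so that the nulls form a forest. Our separation also varies the database and fixes the BCQ. It leaves open whether every \emph{fixed} knowledge base with a universal model of finite treewidth entails the same BCQs, over its signature, as some greedy knowledge base. Last, it would be interesting to place cliquewidth and partitionwidth~\cite{FLOR25} on the same scale.

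\appendix

\section{Proofs for Section~\ref{sec:width}}

\begin{proof}[of Proposition~\ref{prop:greedy}]
A derivable instance has a greedy derivation. Give step $i$ the bag of all nulls in $\overline h_i(\head(\rho_i))$. For $i>1$, attach it to the bag of an earlier step that contains all its frontier nulls. The other nulls of the bag are fresh, so we obtain a tree decomposition of the null graph with bags of size at most $c$.

Every finite subset of $\Sk(\db,\rs)$ lies in a derivable instance. A graph has treewidth at most $c$ if all its finite subgraphs do~\cite{Tho88}. So $\Sk(\db,\rs)$ has width at most $c$, and $\rs$ is $\ubts$. The other two inclusions hold by definition. \qed
\end{proof}

\runin{Codes.} Fix a finite signature, a database $\db$ with $n$ constants, and a number $k$. A \emph{$k$-code} is a labelling of the infinite binary tree. Each node has a set of \emph{active} numbers from $\{1,\ldots,2k+2\}$, and \emph{lists} a set of atoms over these numbers and the constants of $\db$. Each maximal connected set of nodes at which a given number is active denotes one null. The code denotes the instance formed by all listed atoms. A term is \emph{named} at a node if it is a constant or is denoted by a number active there. There are $2^{\poly(n+k)}$ labels.

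Up to renaming of nulls, every instance of width at most $k$ over the constants of $\db$ has a $k$-code that lists each atom once. To obtain it, make a tree decomposition binary by duplicating bags, and number the nulls so that adjacent bags share a number exactly for each shared null.

\runin{Automata.} We use two-way alternating parity tree automata, which are closed under Boolean operations with a linear increase in states. By~\cite{Var98}, such an automaton with $s$ states can be converted into an equivalent nondeterministic one-way parity automaton with $2^{\poly(s)}$ states, and it can be tested for emptiness. Both take time $2^{\poly(s)}$ times a polynomial in the size of the automaton.

For a fixed conjunction of atoms $\varphi$, the \emph{matching automaton} has the $\poly(n+k)$ states $(E,\eta)$, where $\emptyset\neq E\subseteq\varphi$ and $\eta$ assigns constants or numbers to some variables of $E$. It starts in $(\varphi,\emptyset)$. A state rejects if $\eta$ uses an inactive number, and all infinite branches reject. Otherwise the automaton chooses one of these moves:
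\begin{enumerate}
\item[(a)] assign a constant or an active number to an unassigned variable;
\item[(b)] split $E$ into two non-empty parts that share no unassigned variable, and continue with both, restricting $\eta$;
\item[(c)] go to an adjacent node, keeping the state;
\item[(d)] accept, if $E$ is a single fully assigned atom that is listed at the node.
\end{enumerate}
This automaton accepts iff $\varphi$ maps homomorphically into the denoted instance. Indeed, an accepting run is finite and yields a homomorphism by induction.

Conversely, fix a homomorphism. For each atom, fix a \emph{target} node that lists its image. At each node, assign all variables whose images are named there, and split as far as possible. Consider a resulting part $E$. If it is one fully assigned atom at its target, use (d). Otherwise all targets of $E$ lie in the direction of the same neighbour. This is because two atoms that share an unassigned variable have their targets in the connected set denoting its image, and that set avoids the current node. Go to this neighbour. Every assigned null is named at the current node and at a target, and hence at the neighbour. Each such move approaches all targets of $E$, so all branches are finite.

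\begin{proof}[of Lemma~\ref{lem:derivation}]
We first split each head into its \emph{pieces}~\cite{BLMS11}, that is, its connected components under the relation ``share an existential variable'', and make a separate rule of each piece. The new rule set is equivalent to the old one and derives every instance that the old one derives. So assume that each head is one piece, with at most $c\geq1$ variables.

For each rule $\rho$ with frontier $\vec y$ and existential variables $\vec z$, take a new predicate $\pr{st}_\rho$ and the Datalog rule
$$\pr{st}_\rho(\vec y,\vec z)\land\body(\rho)\to\head(\rho).$$
Let $\Pi_\rs$ be the set of these rules, and call the positions of $\vec z$ in $\pr{st}_\rho$ \emph{creating}. A \emph{skeleton} is a set $\cS$ of $\pr{st}$-atoms in which no constant occurs at a creating position, and each null has at most one occurrence at a creating position. It is \emph{successful} if $\Pi_\rs$ derives a match of $q$ from $\db\cup\cS$.

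\emph{A successful skeleton implies $(\db,\rs)\models q$.} Take a finite sequence of applications of $\Pi_\rs$ that yields a match of $q$. We may assume that no $\pr{st}$-atom is used twice, since a second use adds nothing. Consider the first application whose head contains a given null. The null is not a frontier value there, because frontier values occur in $\db$ or in earlier heads. So it occurs at a creating position, and this is its only such occurrence. Hence the nulls at the creating positions of each application are fresh and distinct, and the sequence is an $\rs$-derivation.

\emph{A derivable $\ins\models q$ of width at most $k$ gives a successful skeleton of width at most $k':=c(k+1)$.} Record each step of the derivation by its $\pr{st}$-atom. The result is a successful skeleton. Take a tree decomposition of the null graph of $\ins$ with bags of size at most $k+1$. For each step with a non-empty set $Z$ of fresh nulls, add all nulls of its head image to each bag that originally met $Z$. As the head is one piece, $Z$ is connected in the null graph and every frontier null is adjacent to $Z$. So the bags containing any null still form a subtree. Each null is fresh in one step only, so bags grow by a factor of at most $c$. A step without fresh nulls has a single head atom, whose nulls already share a bag.

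It remains to build an automaton with $\poly(n+k)$ states that accepts only $k'$-codes of successful skeletons, and accepts a code of the skeleton just constructed. It has two components. The first excludes listed constants at creating positions, and two listed creating occurrences of one null. Such a pair is detected by guessing a node and following one number downward to both occurrences, and we take the complement.

The second component is the matching automaton for $q$, extended by the states for all rule bodies, with (d) replaced as follows. A single fully assigned atom is accepted if it lies in $\db$. Alternatively, the automaton picks an atom $\pr{st}_\rho(\vec t,\vec t')$ listed at the node whose head instance contains the given atom, and continues in state $(\body(\rho),\vec y\mapsto\vec t)$. An accepting run is finite and shows that the skeleton is successful. For the skeleton of a derivation, let the target of a derived atom be the node listing the step that first produced it. All terms of the atom are named there, so the earlier strategy applies. It terminates, because each passage to a rule body leads to atoms of $\db$ or of earlier steps.

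The algorithm accepts iff this automaton accepts some code. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:countermodel}]
We may ignore predicates that do not occur in $\Sigma$, $\rs$, or $q$. For a rule $\rho$ with frontier $y_1,\ldots,y_r$, add unary predicates $\pr{mark}_1,\ldots,\pr{mark}_r$ and put $\mu=\bigwedge_i\pr{mark}_i(y_i)$. Consider the $k$-codes in which each $\pr{mark}_i$ is listed exactly once, $\body(\rho)\land\mu$ has a match, and $\head(\rho)\land\mu$ has none. By the matching automata and Boolean closure, they are recognized with $\poly(n+k)$ states.

Make this automaton nondeterministic and project the marks away. The result has $2^{\poly(n+k)}$ states and accepts exactly the codes of instances that violate $\rho$. Complement it as an alternating automaton. Intersect these complements for all $\rho$, together with automata checking that each atom of $\db$ is listed and that $q$ has no match. We obtain an automaton with $2^{\poly(n+k)}$ states that accepts exactly the $k$-codes of countermodels. The algorithm tests it for non-emptiness. \qed
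\end{proof}

\section{Proofs for Section~\ref{sec:absorption}}

\begin{proof}[of Lemma~\ref{lem:simulation}]
We work in $\Sk(\db,\rs_M)$. The nulls satisfying $\pr{conf}$ form a tree under $\pr{step}$. Its root is the only one satisfying $\pr{init}$ and has no $\pr{back}$-atom. Every other one has exactly one $\pr{back}$-atom. Assign the word $\tau(w)=0^\ell$ to the root. If $\pr{step}(w,w')$ and $\pr{back}(w',e_b)$ hold, obtain $\tau(w')$ from $\tau(w)$ by removing the first letter and appending $b$.

\emph{Addresses.} The relation $\pr{same}$ is the identity on positions, so (A8) adds nothing. By (A1)--(A3), each $w$ owns a full binary tree of depth $N-1$. A null at depth $i$ has exactly one bit at each position below $i$, and no other bits. By (A4)--(A6), the cells of $w$ are the leaves. Reading position $i$ with weight $2^i$, there is one cell for each address $0,\ldots,\ell-1$. The $\pr{inc}$-atoms of a cell spell its address plus one, modulo $\ell$. The cell with address $\ell-1$ satisfies $\pr{cell}_1$, and all others satisfy $\pr{cell}_0$. Only the cell with address $0$ satisfies $\pr{zero}$. No null has a $\pr{bit}$- or $\pr{inc}$-atom at position $N-1$, or two different values of the same kind at one position.

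\emph{Copying.} We examine (J4) according to the rule that created the port $o'$. Note that $\pr{scan}(o',i+1)$ can only be derived from $\pr{scan}(o',i)$.
\begin{itemize}
\item Suppose (J1) created $o'$ for $u,v,e$. Its key consists of fresh nulls, so the only $\pr{out}$-port with this key is its partner at $u$. Hence the scan reaches $N-1$ iff the address of $u$ is the address of $v$ plus one.
\item Suppose (P2) created $o'$ for position $i\leq N-2$ and bit $b$. Its key is $(i,0)$ if $b=0$, and $(i,N-1)$ if $b=1$. As $N\geq2$, each $\pr{out}$-port with this key was created by (P1) for the same $i$ and $b$. So its cell has bit $b$ at $i$, while $v$ has $\pr{inc}$-value $1-b$ there. The scan never passes position $i$.
\item Suppose (P3) created $o'$. Then the conclusion of (J4) was a premise for creating $o'$.
\end{itemize}
Thus the only effect of (J4) is to copy the symbols of cell $i+1$ of $w$ to cell $i$ of each child of $w$, for $i<\ell-1$. With (T1) and (T2), induction on the depth of $w$ shows that cell $i$ of $w$ carries exactly the symbol $e_{\tau(w)_i}$. Hence $\pr{front}(w,e)$ holds exactly for $e=e_{\tau(w)_0}$.

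\emph{Acceptance.} By (C1)--(C3), exactly one null satisfies $\pr{start}$. It has state $\sigma_0$ and word $0^{\ell-|\omega|}\omega$. By (C4), the tree below it is the computation tree of $M$. Rules (C5) and (C6) restate the inductive definition of acceptance, and (C7) gives the first claim.

\emph{Width.} Let $X_w$ consist of $w$, the nulls it owns, and their public ports. Then $|X_w|=O(N2^N)$. Give the root $w$ the bag $X_w$. Give a child $w'$ of $w$ the bag $X_w\cup X_{w'}$, together with the $O(4^N)$ nulls that (J1) creates between $w$ and $w'$. These bags form a tree decomposition of the null graph. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:absorption}]
Call $e$, $e'$, and the components of $\vec x,\vec y,\vec x',\vec y'$ \emph{data variables}. The argument positions they occupy in rules, other than those of the predicates $\pr{key}_i$, are \emph{data positions}. Every data position in a head holds a data variable, and this variable also occurs at a data position of the body. Hence data positions are not affected, and in $\cC:=\Sk(\db,\rs_M)$ they hold only constants.

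Apart from (J1), only (A2) and (A6) have more than one frontier variable that is not a data variable. In both, $\pr{own}(w,u)$ contains these variables. This proves the second claim.

For the first claim, call a null \emph{discarded} if (J1) created it for a pair $u,v$ of two nulls. Let $\cU$ consist of the atoms of $\cC$ without discarded nulls. Clearly $\db\subseteq\cU$.

\emph{$\cU$ is a model.} Take a match of a rule body in $\cU$. The corresponding head instance of $\cC$ lies in $\cU$, unless the rule is (J1) and both $u$ and $v$ are nulls. In that case we find other witnesses.

Call a sequence of tuples $\vec t_0,\ldots,\vec t_k$ a \emph{route} if $\db$ contains $\pr{first}(\vec t_0)$, $\pr{last}(\vec t_k)$, and all $\pr{next}(\vec t_i,\vec t_{i+1})$. Since $u$ is a null, no atom containing it belongs to $\db$. So $\pr{cell}(w,u)$ was produced by (A6), and we can trace the $\pr{carry}$-atoms of $u$ back through (A5) to (A4). This gives a route on which $u$ has a $\pr{bit}$-value at each index before the last. In the same way, $\pr{cell}_0(w',v)$ gives a route on which $v$ has an $\pr{inc}$-value at each index before the last.

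The two routes may differ. Let $\vec t_0,\ldots,\vec t_k$ be a shortest route. By (A7), the $i$-th tuple of either route is related by $\pr{same}$ to $\vec t_i$, for all $i\leq k$. By (A8), for each $i<k$ there are $b_i,b_i'$ such that $\cC$ contains $\pr{bit}_{b_i}(u,\vec t_i)$ and $\pr{inc}_{b'_i}(v,\vec t_i)$. There are two cases.
\begin{itemize}
\item Suppose $b_i\neq b_i'$ for some $i$. Let $\vec t=\vec t_0$ if $b_i=0$, and $\vec t=\vec t_k$ otherwise. Rules (P1) and (P2) give $u$ an $\pr{out}$-port and $v$ an $\pr{in}$-port for the symbol $e$, both with key $\vec t_i\vec t$.
\item Suppose $b_i=b_i'$ for all $i<k$. The private link between $u$ and $v$ exists in $\cC$. Rules (J2)--(J4) carry its scan along the route and give $\pr{sym}(v,e)\in\cC$. So (P3) gives both $u$ and $v$ a port for $e$ with key $\vec t_k\vec t_k$.
\end{itemize}
Public ports are never discarded. In both cases, they witness the head of (J1) in $\cU$.

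\emph{$\cU$ has width at most $2$.} Edges of the null graph come from predicates with two non-data positions. These are $\pr{step}$, $\pr{move}_\theta$, $\pr{own}$, $\pr{sub}_b$, $\pr{out}$, $\pr{in}$, $\pr{key}_i$, $\pr{cell}$, and $\pr{cell}_c$. The last two only repeat edges given by $\pr{own}$. Every derived atom over the others is produced by an application that creates one of its nulls. Enumerate the nulls of $\cU$ in order of creation, and consider the earlier neighbours of each:
\begin{itemize}
\item A null created by (C1), (C2), (C4), or (A1) has at most one. So does a public port, since its key consists of constants.
\item A null created by (A2) has at most $w$ and $u$. If both are nulls, they are adjacent through $\pr{own}(w,u)$.
\item In a remaining application of (J1), at most one of $u,v$ is a null. Enumerate first the port on the side of that null (either port if there is none), then the other port, and then the key. Add an edge between the two ports. Each port now has at most one earlier neighbour, and each key null has exactly the two ports.
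\end{itemize}
So the earlier neighbours of each null form a clique of size at most $2$. Give each null the bag consisting of itself and this clique. Attach it to the bag of the latest member of the clique, which contains the whole clique, or to an empty root bag if the clique is empty. This is a tree decomposition with bags of size at most $3$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:paths}]
Let $\cE$ contain the rules
\begin{align*}
&\pr{first}(\vec x)\to\exists u.\,\pr{lev}(u,\vec x)\land\pr{lo}(u)\land\pr{hi}(u)\tag{E1}\\
&\pr{lev}(u,\vec x)\land\pr{next}(\vec x,\vec y)\\*
&\qquad\to\exists v v'.\,\pr{kids}(u,v,v')\land\pr{lev}(v,\vec y)\land\pr{lev}(v',\vec y)\land\pr{adj}(v,v')\tag{E2}\\
&\pr{adj}(u,u')\land\pr{kids}(u,v,v')\land\pr{kids}(u',t,t')\to\pr{adj}(v',t)\\
&\pr{lo}(u)\land\pr{kids}(u,v,v')\to\pr{lo}(v),\quad\pr{hi}(u)\land\pr{kids}(u,v,v')\to\pr{hi}(v')\\
&\pr{lev}(u,\vec x)\land\pr{last}(\vec x)\to\pr{leaf}(u),\quad\pr{leaf}(u)\land\pr{adj}(u,v)\to\pr{next}'(u,v)\\
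&\pr{leaf}(u)\land\pr{lo}(u)\to\pr{first}'(u),\quad\pr{leaf}(u)\land\pr{hi}(u)\to\pr{last}'(u).
\end{align*}
Add Datalog rules that compute the transitive closure of $\pr{next}$ and derive a nullary atom $\pr{stop}$ if there is a cycle. Finally, add copies of (E1) and (E2) in which $\pr{stop}$ is added to the body and all existential variables are replaced by the first component of $\vec x$.

Under the assumptions of claim 2, $\pr{stop}$ is not derived. The rules build a full binary tree with $N$ levels, in which $\pr{adj}$ links consecutive nodes of each level, and $\pr{lo}$ and $\pr{hi}$ mark the ends. Claim 2 follows.

For claim 1, let $\db$ be arbitrary. If $\pr{stop}\in\Sk(\db,\cE)$, then the atoms of the chase without nulls form a model, because the two copies supply constant witnesses for (E1) and (E2). Otherwise the copies are never applied, and $\pr{next}$ is an acyclic relation on $T=\poly(n)$ tuples. There are $\poly(n)$ atoms over $\pr{lev}$ that lie in $\db$ or come from (E1). Through (E2), each $\pr{lev}$-atom gives rise to at most $2T$ others, and a chain of such steps has length below $T$. Every null occurs in a $\pr{lev}$-atom, so the chase itself has $2^{\poly(n)}$ terms. \qed
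\end{proof}

\begin{proof}[of Proposition~\ref{prop:ordered}]
\emph{The machine.} By~\cite{CKS81}, $(j{+}2)\EXP$ equals alternating $(j{+}1)$-exponential space. Take an alternating machine with one semi-infinite tape that decides $\cL$ in such space, on the usual encoding of ordered databases by characteristic vectors. Write each tape cell, with or without the head marker, as a binary block of fixed length that begins with $1$. Let $\enc(\cO)$ be the block sequence of the initial tape.

A queue machine can simulate this machine. Its queue, together with a constant-size buffer in the finite control, is a cyclic tape that holds the block sequence followed by zeros. In each revolution, it finds the head marker, performs one step with the same branching, and turns zeros into a new block if needed. It accepts or rejects by entering a universal or existential state without transitions. We thus obtain $M$ and a polynomial $\pi\geq1$ with the following property. If $\cO$ has $m$ constants and the word $0^k\enc(\cO)0^{k'}$ has length at least $\exp_{j+1}(\pi(m))$, then $(\sigma_0,0^k\enc(\cO)0^{k'})$ is accepting iff $\cO\in\cL$.

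\emph{The rules.} Choose $d$ such that $m^d\geq\max\{\pi(m),|\enc(\cO)|\}+2$ for all ordered $\cO$ with $m\geq2$ constants. Let $\omega$ be $\enc(\cO)$ padded with zeros to length $m^d-1$. Put $N_0=m^d$ and $N_{i+1}=2^{N_i-1}$. This sequence is non-decreasing, and by induction
$$\exp_i(\pi(m))+2\leq N_i\leq\exp_i(m^d).$$

On databases with successor, minimum, and maximum, Datalog with negated input atoms computes every polynomial-time query~\cite[Ch.~17]{AHV95}. Here negation is unnecessary: $p_0$ and $p_1$ are complementary, while inequality and the complements of the order predicates are definable from the transitive closure of $\pr{succ}$. So there is a Datalog program $\Pi$ that computes the following on ordered databases: $\pr{val}_0(c_1)$, $\pr{val}_1(c_m)$, the lexicographic path $\pr{first}_0,\pr{next}_0,\pr{last}_0$ on $d$-tuples, and the atoms $\pr{inp}$ for $\omega$.

For $1\leq i\leq j$, let $\cE_i$ be the rule set of Lemma~\ref{lem:paths} that turns $\pr{first}_{i-1}$, $\pr{next}_{i-1}$, $\pr{last}_{i-1}$ into $\pr{first}_i$, $\pr{next}_i$, $\pr{last}_i$. In $\rs_M$, read $\pr{first},\pr{next},\pr{last}$ with index $j$. Put
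$$\rs=\Pi\cup\cE_1\cup\cdots\cup\cE_j\cup\rs_M,$$
with predicate names chosen so that no head predicate of a part occurs in an earlier part. The Skolem chase can then be computed part by part, treating the nulls of earlier parts as constants.

\emph{Claims 1 and 2.} On an ordered database, the parts before $\rs_M$ produce an $(\omega,N_j)$-proper database, using at most $2jN_j$ nulls. The queue has length $N_{j+1}$, so Lemma~\ref{lem:simulation} gives claim 1. Adding the earlier nulls to every bag gives width $2^{O(N_j)}$, which is claim 2.

\emph{Claim 3.} Let $\db$ be any database with $n$ constants. Close it under $\Pi$. Then apply Lemma~\ref{lem:paths}(1) to $\cE_1,\ldots,\cE_j$ in turn, and finally apply Lemma~\ref{lem:absorption}. Each time, treat the finite instance obtained so far as a database. No stage adds atoms over the predicates of an earlier part, so the result is a model of $(\db,\rs)$. It is contained in $\Sk(\db,\rs)$ and is therefore universal. Its width is at most $2$ plus the number of nulls present before the last stage. That number is $j$-exponential in $n$, and it is $0$ if $j=0$. For $j=0$, no position of a predicate of $\Pi$ is affected, so Lemma~\ref{lem:absorption} also shows that $\rs$ without (J1) is weakly frontier-guarded. \qed
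\end{proof}

\section{Proofs for Section~\ref{sec:char}}

\begin{proof}[of Lemma~\ref{lem:order}]
Obtain $\rs^*$ from $\rs$ by replacing each atom $r(\vec t)$ with $r^*(s,\vec t)$, where $r^*$ is a new predicate and $s$ is one new variable. Let $\widehat\rs=\cF\cup\rs^*$, where $\cF$ consists of the rules below. In them, $p$ ranges over $\Sigma$, $b$ over $\{0,1\}$, and $\gamma$ over $\Sigma$ and an additional binary symbol $\pr{le}$. The first group asks questions and requires both answers to win:
\begin{align*}
&p(\vec x)\to\textstyle\bigwedge_i\pr{dom}(x_i),\qquad\pr{dom}(x)\to\exists s.\,\pr{root}(s)\land\pr{open}(s)\tag{F1}\\
&\pr{open}(s)\land\textstyle\bigwedge_i\pr{dom}(x_i)\\*
&\qquad\to\exists t.\,\pr{ask}_{\gamma,b}(s,t,\vec x)\land\pr{child}(s,t)\land\pr{open}(t)\land\pr{ans}_{\gamma,b}(t,\vec x)\tag{F2}\\
&\pr{ask}_{\gamma,0}(s,t,\vec x)\land\pr{win}(t)\land\pr{ask}_{\gamma,1}(s,t',\vec x)\land\pr{win}(t')\to\pr{win}(s)\tag{F3}
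\end{align*}
Write $x\preceq_s y$ for $\pr{ans}_{\pr{le},1}(s,x,y)$, and $y\prec_s x$ for $\pr{ans}_{\pr{le},0}(s,x,y)$. The second group handles inconsistent answers and one-element databases:
\begin{align*}
&x\prec_s y\land y\prec_s x\to\pr{win}(s),\qquad x\preceq_s y\land y\preceq_s z\land z\prec_s x\to\pr{win}(s)\tag{F4}\\
&p(\vec x)\land\textstyle\bigwedge_i(x_i\preceq_s y_i\land y_i\preceq_s x_i)\land\pr{ans}_{p,0}(s,\vec y)\to\pr{win}(s)\tag{F5}\\
&\textstyle\bigwedge_{p\in P}\pr{ans}_{p,1}(s,x,\ldots,x)\to\pr{win}(s)\tag{F6}
\end{align*}
Rule (F6) is present for each $P\subseteq\Sigma$ with $\{p(c,\ldots,c):p\in P\}\in\Q$. Such a $P$ is non-empty. The third group chooses an increasing list and passes it to $\rs^*$. Let $\mathit{Ext}$ abbreviate $\pr{pick}(s,t)\land\pr{child}(s,t)\land\pr{lsucc}(t,x,y)\land\pr{lmax}(t,y)$.
\begin{align*}
&\pr{open}(s)\land x\prec_s y\to\exists t.\,\mathit{Ext}\land\pr{lmin}(t,x),\\*
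&\pr{lmax}(s,x)\land x\prec_s y\to\exists t.\,\mathit{Ext}\tag{F7}\\
&\pr{child}(s,t)\land r(s,\vec x)\to r(t,\vec x)\qquad\text{for }r\in\{\pr{ans}_{\gamma,b},\pr{lmin},\pr{lsucc}\}\tag{F8}\\
&\pr{lmin}(s,x)\to\pr{min}^*(s,x),\qquad\pr{lmax}(s,x)\to\pr{max}^*(s,x),\\*
&\pr{lsucc}(s,x,y)\to\pr{succ}^*(s,x,y)\land\pr{mem}(s,x)\land\pr{mem}(s,y),\\*
&\pr{ans}_{p,b}(s,\vec x)\land\textstyle\bigwedge_i\pr{mem}(s,x_i)\to p_b^*(s,\vec x)\tag{F9}\\
&\goal^*(s)\to\pr{win}(s),\qquad\pr{pick}(s,t)\land\pr{win}(t)\to\pr{win}(s),\\*
&\pr{root}(s)\land\pr{win}(s)\to\goal\tag{F10}
\end{align*}
In $\cF$, only the variables $s,t,t'$ can be affected, and each frontier contains at most one of them. In $\rs^*$, the variable $s$ occurs in every atom, and (F9) affects only first positions. This proves claim 3.

\emph{Slices.} Let $\db$ be any database and $\cC=\Sk(\db,\widehat\rs)$. Call the constants of $\db$ and the nulls created by $\cF$ \emph{worlds}. The only starred predicate in a body of $\cF$ is $\goal^*$. By induction, the set $\cC_0$ of unstarred atoms of $\cC$ contains only worlds, and the first argument of each starred atom is a world. Moreover, the variables of $\cF$ other than $s,t,t'$ are matched only to constants. The null graph of $\cC_0$ is a forest, since each edge joins a null to the world from which it was created.

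For a world $s$, let $\db_s$ be the set of all $r(\vec a)$ such that $r^*(s,\vec a)$ lies in $\db$ or is produced by (F9). This is a database over the constants of $\db$. Each application of a starred rule uses one value of $s$, which belongs to its frontier. Hence the \emph{slice} $\cC_s=\{r(\vec t):r^*(s,\vec t)\in\cC\}$ equals $\Sk(\db_s,\rs)$ up to renaming of nulls, and different slices have disjoint nulls.

\emph{Claim 1.} Let $\db$ have $n$ constants. For each world $s$, choose a universal model $\cU_s$ of $(\db_s,\rs)$ of width at most $f(n)$, using fresh nulls. Put
$$\cU=\cC_0\cup\{r^*(s,\vec t): s\text{ is a world and }r(\vec t)\in\cU_s\}.$$
Then $\cU$ contains $\db$ and satisfies $\rs^*$. We have $\goal\in\cU_s$ iff $\goal\in\cC_s$, so the bodies of $\cF$ have the same matches in $\cU$ as in $\cC$. Their head instances lie in $\cU$, because $\db_s\subseteq\cU_s$. So $\cU$ is a model. The homomorphisms $\cU_s\to\cC_s$ combine with the identity on worlds to a homomorphism $\cU\to\cC$, so $\cU$ is universal.

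Decompose the forest of $\cC_0$ with bags of size at most $2$. For each null world $s$, add $s$ to all bags of a decomposition of $\cU_s$, and attach it to a bag containing $s$. For constant worlds, attach the decomposition anywhere. This shows that $\cU$ has width at most $f(n)+1$.

\emph{Soundness.} From now on, $\db$ is a $\Sigma$-database. Fix a linear order on its constants. A null world is \emph{truthful} if all its $\pr{ans}$-atoms are correct for this order and for $\db$, where index $1$ means ``yes''. The root is truthful. We show that if a truthful world $s$ satisfies $\pr{win}$, then $\db\in\Q$. We use induction on the stage at which $\pr{win}(s)$ is derived.

In (F3), one of $t,t'$ is truthful, and a child reached by $\pr{pick}$ is truthful too. In these cases the induction hypothesis applies. Rules (F4) and (F5) do not apply to truthful worlds. If (F6) applies, then $\db$ contains a member of $\Q$. Finally, suppose $\goal^*(s)$ holds. Then $\db_s$ is non-empty, so $s$ was created by (F7) and carries a list $\vec c$ of length at least two. The list is strictly increasing, since $s$ is truthful. Let $\cB$ consist of the atoms of $\db$ over $\vec c$. Then $\db_s\subseteq\ord(\cB,\vec c)$ and $(\db_s,\rs)\models\goal$. By monotonicity of entailment, $\cB\in\Q$, and so $\db\in\Q$.

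\emph{Completeness.} Let $\db\in\Q$. Enumerate the questions $\gamma(\vec a)$ over its constants, and ask each once, in this order, starting from the root. By (F3) and (F10), it suffices to derive $\pr{win}(s)$ for each world $s$ reached by answering all of them.

Suppose neither (F4) nor (F5) applies to $s$. Then $\preceq_s$ is a total preorder with strict part $\prec_s$. Choose representatives $c_1\prec_s\cdots\prec_s c_m$ of its equivalence classes. Let $\cB$ consist of all $p(\vec a)$ over $\vec c$ for which $\pr{ans}_{p,1}(s,\vec a)$ holds. Since (F5) does not apply, sending each constant to its representative maps $\db$ into $\cB$. Hence $\cB\in\Q$. If $m=1$, then (F6) gives $\pr{win}(s)$. Otherwise (F7)--(F9) create a world $t$ below $s$ with $\db_t=\ord(\cB,\vec c)$. Then $\goal^*(t)$ is derived, and (F10) gives $\pr{win}(s)$.

\emph{Claim 2.} The completeness argument describes a finite derivation of $\goal$. It stays within $\cC_0$ and those slices $\cC_t$ for which $\db_t$ is an ordered database. If $\db$ has $n$ constants, each of these slices has width at most $g(n)$. Joining their decompositions as in claim 1 gives width at most $g(n)+1$. \qed
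\end{proof}

\begin{proof}[of Theorems~\ref{thm:main} and~\ref{thm:levels}]
We start with Theorem~\ref{thm:levels}. Assume (1), and apply Proposition~\ref{prop:ordered} to $\cL=\{\ord(\cB,\vec c):\cB\in\Q\}$. Lemma~\ref{lem:order} then gives (2) and (4). Statement (2) implies (3), because a universal model is a countermodel whenever $q$ is not entailed.

Every expressed query is homomorphism-closed. Under (3), the algorithm of Lemma~\ref{lem:countermodel}, run with $k=\exp_j(\pi(n))$ for a suitable polynomial $\pi$, decides the complement of $\Q$. Under (4), the algorithm of Lemma~\ref{lem:derivation}, run with $k=\exp_{j+1}(\pi(n))$, decides $\Q$. Both take $(j{+}2)$-exponential time. So each of (3) and (4) implies (1).

Now consider Theorem~\ref{thm:main}. Its statements (1), (4), and (5) are equivalent by the case $j=0$ just proved. The last sentence of Proposition~\ref{prop:ordered} and claims 1 and 3 of Lemma~\ref{lem:order} show that (1) implies (2). Finally, (2) implies (3), and (3) implies (4). \qed
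\end{proof}

\begin{proof}[of Corollary~\ref{cor:sep}]
By the time hierarchy theorem, some binary language in 2\EXP{} is not decidable in time $O(2^{2^{m+1}})$ on words of length $m$. Let $L$ be its union with a 2\EXP-complete language, the two being distinguished by a leading bit. Then $L$ is 2\EXP-complete and is not decidable in time $O(2^{2^m})$.

View words of length $m\geq2$ as ordered databases with $m$ constants, for one unary predicate $p$. Proposition~\ref{prop:ordered} with $j=0$ gives a rule set $\rs$ of model width $2$ that recognizes $L$ on these databases. Let $\Q$ be the query expressed by $(\rs,\goal)$ over the input signature $\{p_0,p_1,\pr{min},\pr{max},\pr{succ}\}$. It lies in 2\EXP{} by Theorem~\ref{thm:main}, and $L$ reduces to it.

Let $(\rs',q')$ express $\Q$. Choose $c$ so that the algorithm of Lemma~\ref{lem:derivation} for this pair takes time $O(2^{(n+k)^c})$, and put $\varepsilon=1/(2c)$. Suppose that, for all but finitely many $n$, each $\db\in\Q$ with $n$ constants has a derivable instance of width at most $2^{\varepsilon n}$ that satisfies $q'$. Running the algorithm with $k=2^{\lceil\varepsilon m\rceil}$ then decides $L$ on all sufficiently long words in time $O(2^{2^m})$, a contradiction. The last claim follows from Proposition~\ref{prop:greedy}. \qed
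\end{proof}

\begin{proof}[of Corollary~\ref{cor:syntax}]
Take all rule sets $\cF\cup(\Pi\cup\rs_M)^*$, where $M$ is any queue machine, the tuple length $d\geq1$ is arbitrary, $\Pi$ is any Datalog program in which no head predicate of $\rs_M$ occurs, and (F6) is present for any family of non-empty subsets of $\Sigma$. This class is defined syntactically and is decidable. Lemma~\ref{lem:absorption} and the proof of claim 1 of Lemma~\ref{lem:order} do not depend on these choices, so all its members have model width $3$. By the proof of Theorem~\ref{thm:main}, every query expressed by a $\ubts$ rule set is expressed by a member of the class. \qed
\end{proof}

\end{document}
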